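\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\brak}[1]{\langle #1\rangle}

\title{A cube-root law for non-adaptive single-copy certification\\ of pure-state sets at high precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

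\begin{document}
\maketitle

\begin{abstract}
We study how many copies are needed to decide, with two-sided error, whether an unknown pure state belongs to a known set of $m$ pure states or is $\eps$-far from it in trace distance.
With collective or adaptive measurements, $O(\eps^{-2}\ln m)$ copies suffice.
For single-copy measurements chosen in advance, we give a tester that uses
\[
O\Big(\frac{\ln m}{\eps^2}+\min\Big\{\frac{m^{1/3}}{\eps^2},\ \frac{1}{\eps^4\ln(1/\eps)}\Big\}\Big)
\]
copies.
In the worst case over sets and dimensions, this is optimal up to a constant factor if $m\le\eps^{-6+\gamma}$ for a fixed $\gamma>0$ or if $m\ge\eps^{-6}$, and up to a factor $O(\ln^{1/3}(1/\eps))$ in between.
In particular, the exponent $4$ in the bound $O(\eps^{-4}\ln m)$ stated by Xie cannot be lowered in this model.
When $k\eps^2m^3\le1$, we show that non-adaptive joint measurements on $k$ copies save only a constant factor, and we nearly determine the saving from limited feed-forward.
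The worst-case cost is also $\Theta(m^{1/3}\eps^{-2})$ for sets of $m\le\eps^{-3+\gamma}$ unitaries, tested by non-adaptive experiments that each use the unitary once.
\end{abstract}

\section{Introduction and previous work}\label{sec1}

A quantum device is often meant to prepare one of several known states, and its user wants to check that it does.
Such a check, called \emph{certification}, can be far cheaper than tomography; see the survey \cite{MdW}.
Its cost depends on the available measurements.
The simplest experiments measure the copies one at a time, follow a schedule fixed beforehand, and analyze the data afterwards.
This paper asks what that simplicity costs.

Let $\Pc$ be a known set of at most $m$ pure states and let $\psi$ be an unknown pure state.
The trace distance of pure states is $\D(\psi,\ph)=\sqrt{1-|\brak{\psi|\ph}|^2}$, and we put $\D(\psi,\Pc)=\min_{\ph\in\Pc}\D(\psi,\ph)$.
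A tester measures a fixed number of copies of $\psi$ and must meet two requirements:

(1) (Completeness) It accepts every $\psi\in\Pc$ with probability at least $2/3$.

(2) (Soundness) It rejects every pure $\psi$ with $\D(\psi,\Pc)\ge\eps$ with probability at least $2/3$.

\noindent
Throughout, $m\ge2$, $0<\eps\le1/20$ and $\ell:=\ln(1/\eps)$.

Wang \cite{Wang} gave a tester with $O(\max\{\eps^{-2},\delta^{-2}\}\ln m)$ copies for sets of minimum distance $\delta$.
Harrow, Lin and Montanaro \cite{HLM} removed the dependence on $\delta$ and obtained $O(\eps^{-2}\ln m)$.
Both testers measure all copies jointly.
The same rate is possible with two adaptive rounds of single-copy measurements: select a candidate $\ph$ from classical shadows, as in \cite{Zhao}, and then measure $\{\ph,I-\ph\}$.

Xie \cite{Xie} stated the bound $O(\eps^{-4}\ln m)$ for a tester of a simpler kind.
For each $\ph\in\Pc$ it measures an observable fixed in advance, namely the average of the single-copy projectors onto $\ph$.
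These observables do not commute in general, and the independence used in the analysis requires fresh copies for each $\ph$, which costs a further factor $m$.
The stated rate can nevertheless be reached by non-adaptive single-copy measurements, with two-sided error, since classical shadows \cite{HKP} estimate all $m$ fidelities to accuracy $\eps^2/4$ with that many copies.
Selecting a candidate from part of the data and examining only that candidate improves this to
\begin{equation}\label{known}
O\big(\eps^{-2}\ln m+\min\{m\eps^{-2},\eps^{-4}\}\big).
\end{equation}
We know of no earlier lower bound for this problem that rules out the collective rate.

We show how far these bounds can be improved.
Let $N(m,\eps)$ be the number of copies needed by non-adaptive single-copy testers, in the worst case over $\Pc$ and the dimension.
The measurements are arbitrary POVMs, which may depend on $\Pc$ and on shared randomness.
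Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for every fixed $\gamma>0$,
\begin{equation}\label{main}
N(m,\eps)=
\begin{cases}
\Theta\big(m^{1/3}\eps^{-2}\big)& \text{if } m\le\eps^{-6+\gamma},\\[2pt]
\Theta\big(\eps^{-2}\ln m+\eps^{-4}/\ell\big)& \text{if } m\ge\eps^{-6},
\end{cases}
\end{equation}
and determine $N(m,\eps)$ within a factor $O(\ell^{1/3})$ in the remaining range.
Thus the term $m$ in \eqref{known} can be lowered to $m^{1/3}$ and no further.
For $m=\lceil\eps^{-6}\rceil$ the cost is $\Theta(\eps^{-4}/\ell)$, so Xie's rate is within a factor $O(\ell^2)$ of optimal, while two adaptive rounds need only $O(\eps^{-2}\ell)$ copies.

The cube root persists for stronger testers.
Suppose that $k$ copies are measured jointly at a time, and that earlier outcomes may select one of $K$ measurement schedules.
If $k\eps^2m^3\le1$, the worst-case cost is $\eps^{-2}(\ln m+(m/K)^{1/3})$ up to a factor $O(\ln^{1/3}(\ee K))$ (Theorem~\ref{thm:branches}).
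In this range, reaching the collective rate takes $(1-o(1))\log_2m$ bits of feed-forward as $m$ grows.
We also obtain the worst-case cost $\Theta(m^{1/3}\eps^{-2})$ for sets of $m\le\eps^{-3+\gamma}$ unitaries under non-adaptive single-use experiments (Theorem~\ref{thm:unitary}).

The exponent comes from two ways of noticing an error.
One is to observe an outcome that the intended state cannot produce.
In dimension $d$, a measurement vector is orthogonal to fewer than $d$ members of a generic set, so this takes about $(m/d)\eps^{-2}$ copies.
The other is to detect a small shift in many outcome probabilities, which takes about $\sqrt d\,\eps^{-2}$ copies.
The two costs agree at $d=m^{2/3}$.
For the lower bound we prove that no measurement beats both.
For the upper bound we find a subspace of about this dimension for an arbitrary set, using the average projector onto the span of a random subset.

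Adaptivity has been studied for other tasks.
It helps in learning mixed states in fidelity \cite{CHLLS}, and exponentially so for some structured learning problems \cite{Goldar}.
Closest to our setting, Seyfried, Sen and Tomamichel \cite{SST} show that non-adaptive equivalence testing of two unknown mixed qubits to infidelity $\eps^2$ needs $\widetilde\Omega(\eps^{-4})$ copies, because few measurements are aligned with the unknown eigenbasis.
A similar effect appears in our proof, but our inputs are pure, and the error has to be hidden among many dimensions.
Restricted measurements for a single mixed target are studied in \cite{BCL,WC}.
We use several standard tools: $\ell_2$ testing \cite{CDVV} in a random basis \cite{BCL}, the second-moment method for mixtures \cite{IS}, and linearization of tensor powers at high precision \cite{CLL,WC}.

Section~\ref{sec2} fixes the model and recalls the facts we need.
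Section~\ref{sec3} constructs the tester and Section~\ref{sec4} proves the lower bounds.
Section~\ref{sec5} treats unitaries, and Section~\ref{sec6} lists what remains open.

\section{Review on measurements and random states}\label{sec2}

We write $\psi=\ket\psi\bra\psi$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.
Constants are absolute unless a dependence on $\gamma$ is stated.

A \emph{$(k,K)$-tester} draws a random seed and then measures $B$ blocks of $k$ copies in turn, using $kB$ copies in all.
The POVM on a block may depend on the seed and on earlier outcomes.
For each seed, however, the complete list of $B$ POVMs takes at most $K$ values, called \emph{branches}.
Classical post-processing is unrestricted.
So $K=1$ means non-adaptive, and a protocol whose settings are controlled by $b$ bits computed from the outcomes has $K\le2^b$.
Let $N_{k,K}(m,\eps)$ be the least $n$ such that every set of at most $m$ pure states, in every finite dimension, has a $(k,K)$-tester with at most $n$ copies.
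Then $N=N_{1,1}$.

Every POVM can be refined to one of rank one, given by unnormalized vectors $u$ with $\sum_u\ket u\bra u=I$.
For continuous outcomes, sums are read as integrals.
We let $\Fb$ denote $\Rb$ or $\Cb$; the real case is needed only in Section~\ref{sec5}.
On real states a POVM has the same statistics as its entrywise real part, so the vectors $u$ can then be taken real.

Let $v$ be a uniformly random unit vector in $\Fb^r$ and $w$ a fixed unit vector. Then $\E|\brak{w|v}|^2=1/r$, and for real $\lambda$,
\begin{equation}\label{sphere}
\Var|\brak{w|v}|^2\le\frac2{r^2},\qquad
\Pr\Big(|\brak{w|v}|^2>\frac12\Big)\le2\ee^{-r/4},\qquad
\E\ee^{\lambda\re\brak{w|v}}\le\ee^{\lambda^2/(2r)}.
\end{equation}
Over $\Cb$ the probability in the middle equals $2^{1-r}$, and for Hermitian $H$,
\begin{equation}\label{moments}
\E|\brak{w|v}|^8\le\frac{24}{r^4},\qquad
\E\brak{v|H|v}^2=\frac{\tr H^2+(\tr H)^2}{r(r+1)}.
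\end{equation}

If a state $\psi$ in $\Cb^d$ is measured in a Haar-random basis with outcome $u$, its \emph{classical shadow} is $\hat\psi=(d+1)\ket u\bra u-I$.
For every Hermitian $H$ it satisfies \cite{HKP}
\begin{equation}\label{shadow}
\E\hat\psi=\psi,\qquad \Var\tr(H\hat\psi)\le3\tr H^2 .
\end{equation}

\section{Testing membership with non-adaptive measurements}\label{sec3}

The tester uses one part of its data to select a candidate and another part to verify it.
The selection step is known \cite{Zhao}, and we include the short proof.

\begin{lem}\label{lem:select}
For $0<\alpha\le1$, non-adaptive single-copy measurements on $O(\alpha^{-2}\eps^{-2}\ln m)$ copies produce a state $\ph_*\in\Pc$ such that, if $\psi\in\Pc$, then $\D(\psi,\ph_*)\le\alpha\eps$ with probability at least $0.99$.
\end{lem}
\begin{proof}
For each pair of distinct $\ph,\ph'\in\Pc$ consider $H=(\ph-\ph')/\|\ph-\ph'\|_2$.
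By \eqref{shadow} and the median of means, all values $\tr(H\psi)$ can be estimated within $\alpha\eps/2$ with probability $0.99$.
Output the state $\ph_*\in\Pc$ whose values $\tr(H\ph_*)$ have the smallest maximal deviation from the estimates.
If $\psi\in\Pc$ and $\ph_*\ne\psi$, the observable of the pair $\psi,\ph_*$ gives $\sqrt2\,\D(\psi,\ph_*)=\|\psi-\ph_*\|_2\le\alpha\eps$.
\end{proof}

A \emph{verifier} for $\Pc$ with tolerance $\alpha$ consists of one non-adaptive single-copy measurement scheme and a decision rule for each $\ph\in\Pc$.
The rule for $\ph$ must accept with probability at least $3/4$ if $\D(\psi,\ph)\le\alpha\eps$, and reject with probability at least $3/4$ if $\D(\psi,\ph)\ge\eps$.
The measurements may depend on $\Pc$ but not on $\ph$.

\begin{lem}\label{lem:cube}
Every set of at most $m$ pure states has a verifier with constant tolerance that uses $O(m^{1/3}\eps^{-2})$ copies.
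\end{lem}
\begin{proof}
Put $p=m^{-1/3}$.
Let $S$ contain each member of $\Pc$ independently with probability $p$, and let $\Pi_S$ project onto its span.
Define
\[
A=\E\Pi_S,\qquad A_\ph=\E\Pi_{S\cup\{\ph\}}=\E[\Pi_S\mid\ph\in S].
\]
Then $\tr A\le pm$, $A_\ph\ge A$ and $\tr(A_\ph-A)\le1$.
Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $1/2$.
It does not depend on $\ph$, and its rank $r$ is at most $2m^{2/3}$.
Let $E_\ph\le\Pi$ project onto the span of $\Pi\ket\ph$, which may be zero.

Fix $\ph\in\Pc$ and choose the phase of $\ket\psi$ so that $\ket\psi=\sqrt{1-\|v\|^2}\,\ket\ph+\ket v$ with $v\perp\ph$.
Thus $\|v\|=\D(\psi,\ph)$.
Consider the nonnegative numbers
\[
\delta_1=\brak{v|I-A_\ph|v},\qquad
\delta_2=\brak{v|\Pi-E_\ph|v},\qquad
\delta_3=\brak{v|A_\ph-A+E_\ph|v}.
\]
Their sum is $\brak{v|I-A+\Pi|v}\ge\|v\|^2/2$, so $\|v\|\ge\eps$ forces some $\delta_j\ge\eps^2/6$.
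The operators in $\delta_1$ and $\delta_2$ annihilate $\ket\ph$, so there $v$ may be replaced by $\psi$.

We give three tests on separate copies.
Test $j$ rejects with probability at least $0.99$ if $\delta_j\ge\eps^2/6$.
It accepts with probability at least $0.99$ if $\|v\|\le\alpha\eps$, for a small enough constant $\alpha$.
The verifier accepts if all three tests do.

\emph{Test 1.}
For each of $\lceil30/(p\eps^2)\rceil$ copies, draw a fresh $S$ and measure $\{\Pi_S,I-\Pi_S\}$.
Reject if the second outcome ever occurs with $\ph\in S$.
On each copy this has probability $p\delta_1$.
So the test rejects with probability at least $1-\ee^{-5}$ if $\delta_1\ge\eps^2/6$, and at most $31\alpha^2$ if $\|v\|\le\alpha\eps$.

\emph{Test 2.}
If $r=0$, accept.
Otherwise put $x=\Pi\ket\psi$, $y=\Pi\ket\ph$ and $\Delta=\ket x\bra x-\ket y\bra y$.
We have
\[
\|\Delta\|_2^2=(\|x\|^2-\|y\|^2)^2+2\delta_2\|y\|^2,\qquad
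\|\Delta\|_2^2\ge\|(\Pi-E_\ph)\Delta\|_2^2=\delta_2\|x\|^2\ge\delta_2^2 .
\]
Hence there is a constant $c_1>0$ such that
\begin{equation}\label{far}
\delta_2\ge\eps^2/6\quad\Longrightarrow\quad
\|\Delta\|_2^2\ge c_1\eps^2(\|x\|^2+\|y\|^2+\eps^2).
\end{equation}

One trial draws a Haar-random orthonormal basis $u_1,\dots,u_r$ of the range of $\Pi$.
It measures two batches of $n=\lceil C\sqrt r/\eps^2\rceil$ copies in this basis, with the extra outcome $I-\Pi$.
Let $f,f'\in\Rb^r$ be the observed frequencies of $u_1,\dots,u_r$ in the two batches.
Put $a_j=|\brak{u_j|x}|^2$ and $b_j=|\brak{u_j|y}|^2$.
The trial rejects if
\[
Z:=\brak{f-b,f'-b}\ >\ \theta:=\frac{c_1\eps^2(\|y\|^2+\eps^2)}{10r}.
\]

Write $W=\|a-b\|^2$ and $\nu=\|a\|/n$.
Given the basis, $f$ has covariance $\Sigma/n$ with $0\le\Sigma\le\operatorname{diag}(a)$.
Therefore $Z$ has conditional mean $W$ and conditional variance
\[
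\frac2n(a-b)^{\mathsf T}\Sigma(a-b)+\frac{\tr\Sigma^2}{n^2}\le2W\nu+\nu^2.
\]
Since $W=\sum_j\brak{u_j|\Delta|u_j}^2$ and $\Delta$ has rank at most two, \eqref{moments} gives
\[
\frac{\|\Delta\|_2^2}{2r}\le\E W\le\frac{3\|\Delta\|_2^2}{r},\qquad
\E W^2\le r^2\E\brak{u_1|\Delta|u_1}^4\le\frac{96\|\Delta\|_2^4}{r^2},\qquad
\E\nu\le\frac{2\eps^2\|x\|^2}{Cr}.
\]

Suppose $\delta_2\ge\eps^2/6$.
By \eqref{far}, $\E W>4\theta$ and $\E\nu=O(1/C)\E W$.
By the Paley--Zygmund inequality, $W\ge\E W/2$ with probability at least a constant $c_2>0$.
For large $C$, with probability at least $c_2/2$ we have both this and $\nu\le W/20$.
Chebyshev's inequality then gives $Z\ge W/2>\theta$ with conditional probability at least $1/2$.
So a trial rejects with probability at least $c_2/4$.

Suppose instead $\|v\|\le\alpha\eps$.
Then $\|x-y\|\le\sqrt2\alpha\eps$, $\|x\|^2\le2\|y\|^2+4\eps^2$ and $\|\Delta\|_2\le\|x-y\|(\|x\|+\|y\|)$.
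It follows that $\E|Z|\le\E(2W+\nu)=O(\alpha^2+1/C)\,\theta$, and a trial rejects with probability $O(\alpha^2+1/C)$.
Test 2 runs $\lceil20/c_2\rceil$ independent trials and rejects if any does.
Both guarantees hold for large $C$ and small $\alpha$.

\emph{Test 3.}
The operator $F=A_\ph-A+E_\ph$ is positive with trace at most $2$, so $\delta_3\le2\|v\|^2$.
Put $G=(I-\ph)F(I-\ph)+\ph$ and $g=G^{1/2}(\psi-\ph)\ket\ph$.
Since $(\psi-\ph)\ket\ph=\sqrt{1-\|v\|^2}\,\ket v-\|v\|^2\ket\ph$,
\[
\|g\|^2=(1-\|v\|^2)\delta_3+\|v\|^4,\qquad\text{and so}\qquad \delta_3/2\le\|g\|^2\le2\|v\|^2 .
\]
Form $\hat g$ by replacing $\psi$ in the definition of $g$ with the mean of $n$ classical shadows.
Apply \eqref{shadow} to the real and imaginary parts of each coordinate in an eigenbasis of $G$.
This gives $\E\|\hat g-g\|^2\le3\tr G/n\le9/n$.
With $n=O(\eps^{-2})$, the error is at most $\eps/16$ with probability $0.99$.
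Rejecting when $\|\hat g\|>\eps/8$ gives both guarantees.

None of the measurements depends on $\ph$.
They use $O(\eps^{-2}(1/p+\sqrt r+1))=O(m^{1/3}\eps^{-2})$ copies.
\end{proof}

For large sets we use random bases alone.
A nonlinear statistic saves a logarithm over the usual shadow estimate of the fidelity.

\begin{lem}\label{lem:log}
Every set of pure states has a verifier with tolerance $1/2$ that uses $O(\eps^{-4}/\ell)$ copies.
\end{lem}
\begin{proof}
Measure each copy in a fresh Haar-random basis of $\Cb^d$.
The outcome $u$ has density $d|\brak{u|\psi}|^2$ with respect to the uniform measure.
Multiply $u$ by the square root of an independent $\mathrm{Gamma}(d+1)$ variable.
The resulting vector $g$ has density $|\brak{g|\psi}|^2$ with respect to the standard complex Gaussian measure.
With $x=\D(\psi,\ph)^2$, the variable $Y=|\brak{g|\ph}|^2$ therefore has density $((1-x)y+x)\ee^{-y}$ on $y\ge0$.

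Let
\[
L=\int_0^\infty\frac{\ee^{-y}\,dy}{y+\eps^2}\ge\frac{\ln(1+\eps^{-2})}{\ee}\ge\max\{2,\ell/2\},\qquad
L'=\int_0^\infty\frac{y\ee^{-y}\,dy}{y+\eps^2}\le1 .
\]
The variable $X=1/(Y+\eps^2)$ has $\E X=L'+x(L-L')$ and $\E X^2\le L+x/\eps^2$.
Average $(X-L')/(L-L')$ over $\lceil C/(\eps^4L)\rceil$ copies.
This gives an unbiased estimate $\hat x$ of $x$ with
\[
\Var\hat x\le\frac4C\Big(\eps^4+\frac{x\eps^2}{L}\Big)\le\frac8C\max\{x,\eps^2\}^2 .
\]
Accept if $\hat x\le\eps^2/2$.
When $x\le\eps^2/4$ or $x\ge\eps^2$, an error requires $|\hat x-x|\ge\max\{x,\eps^2\}/4$.
This has probability at most $128/C$, so $C=512$ suffices.
\end{proof}

\begin{thm}\label{thm:upper}
For every $K\ge1$,
\[
N_{1,K}(m,\eps)=O\Big(\eps^{-2}\Big[\ln m+\min\big\{(m/K)^{1/3},\ \eps^{-2}/\ell\big\}\Big]\Big).
\]
\end{thm}
\begin{proof}
Split $\Pc$ into at most $K$ parts of size at most $\lceil m/K\rceil$.
Obtain $\ph_*$ from Lemma~\ref{lem:select}, with $\alpha$ the smaller of the tolerances in Lemmas~\ref{lem:cube} and~\ref{lem:log}.
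On fresh copies, run the cheaper verifier for the part containing $\ph_*$, and apply its decision rule for $\ph_*$.
The measurements depend on the outcomes only through the choice of the part.
If $\psi\in\Pc$, the tester accepts with probability at least $0.99\cdot3/4>2/3$.
If $\D(\psi,\Pc)\ge\eps$, it rejects with probability at least $3/4$, whatever $\ph_*$ is.
\end{proof}

\section{Lower bounds for a finite set of states}\label{sec4}

The term $\eps^{-2}\ln m$ is needed for any measurement, by a standard covering argument.

\begin{lem}\label{lem:cover}
Some set of at most $m$ pure states requires $\Omega(\eps^{-2}\ln m)$ copies, even with collective measurements.
\end{lem}
\begin{proof}
If two pure states are at distance $\eps$, their $n$-th tensor powers are at distance at most $\sqrt n\,\eps$.
This settles bounded $m$, so let $m$ be large.
Put $d=\lceil\log_2m\rceil+7$ and $\ket{\chi_z}=(\sqrt{1-4\eps^2},\,2\eps z)$ for unit $z\in\Cb^d$.
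If $|\brak{z|z'}|^2\le1/2$, then $|\brak{\chi_z|\chi_{z'}}|\le1-\eps^2$.
So for any $z_1,\dots,z_m$ and uniform $z$, the state $\chi_z$ is $\eps$-far from $\Pc=\{\chi_{z_i}\}$ except with probability $m2^{1-d}\le1/64$.

Suppose $n\le cd/\eps^2$.
In $\chi_z^{\otimes n}$, the number of factors orthogonal to the first basis vector has mean at most $4cd$.
It exceeds $J=\lfloor d/10\rfloor$ with probability at most $40c$.
Let $\omega_z$ be the normalized projection onto the symmetric tensors with at most $J$ such factors.
That space has dimension $\binom{d+J}{J}\le(11\ee)^{d/10}\le2^{d/2}\le16\sqrt m$.
For independent uniform $z_i$ we have $\E\|\frac1m\sum_i\omega_{z_i}-\E\omega_z\|_2^2\le1/m$, so some choice makes the trace norm of this difference at most $4m^{-1/4}$.
Then $\frac1m\sum_i\chi_{z_i}^{\otimes n}$ and $\E\chi_z^{\otimes n}$ are at trace distance at most $2\sqrt{40c}+2m^{-1/4}$, which is below $1/4$ for small $c$.
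A tester would separate them by at least $1/3-1/64$.
\end{proof}

The next lemma says when an error in a random direction goes unnoticed.
The quantity $h$ measures the weight of outcomes that are nearly impossible for the correct state.
The last condition in \eqref{hyp} controls the small shifts in all other outcomes.
From now on $q:=\ln(\ee K)$.

\begin{lem}\label{lem:hide}
There is a constant $c_0>0$ with the following property, over either field $\Fb$.
Let $\Phi$ be a unit vector, let $T\perp\Phi$ be a subspace of dimension $r\ge q$ with projector $\Pi_T$, and let $0<\tau\le1/2$.
For a uniform unit vector $v\in T$ put $\Psi_v=\sqrt{1-\tau}\,\Phi+\sqrt\tau\,v$.
Suppose that $B$ copies are measured one at a time with rank-one POVMs, by a deterministic strategy with at most $K$ branches.
Define
\[
a_u=|\brak{u|\Phi}|^2,\qquad s_u=\frac{\|\Pi_Tu\|^2}{r},\qquad
h=\sum\frac{(\tau s_u)^2}{a_u+\tau s_u},
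\]
where the sum runs over all branches, all $B$ positions and all outcomes, and $0/0=0$. If
\begin{equation}\label{hyp}
h\le c_0,\qquad B\tau^2\le c_0,\qquad B\tau\le c_0\sqrt{r/q},
\end{equation}
then the law of the outcomes on $\Phi$ and their law on $\Psi_v$, averaged over $v$, are at total variation distance at most $1/10$.
\end{lem}
\begin{proof}
Put $\kappa=\sqrt{c_0}<1$.
The mixed state $\E_v\ket{\Psi_v}\bra{\Psi_v}$ has outcome probabilities
\[
\bar p_u=(1-\tau)a_u+\tau s_u\ge(a_u+\tau s_u)/2 .
\]
Outcomes with $\bar p_u=0$ occur for none of our states and are discarded.
Let $\bar P$ be the law of the outcome sequence on independent copies of this mixed state.
We compare both laws with $\bar P$.

For a state with outcome probabilities $p_u$ and a branch $\beta$, let $X_\beta$ be the real vector with entries $(p_u-\bar p_u)/\sqrt{\bar p_u}$, indexed by the positions and outcomes of $\beta$.
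If two states have vectors $X_\beta,X'_\beta$ and outcome laws $P,P'$, then
\begin{equation}\label{mart}
\sum\frac{PP'}{\bar P}\le\max_\beta\exp\brak{X_\beta,X'_\beta}.
\end{equation}
To see this, let $x_j=\sum_u(p_u-\bar p_u)(p'_u-\bar p_u)/\bar p_u$ for the $j$-th POVM applied.
It is determined by the past.
Under $\bar P$, the $j$-th factor $p_up'_u/\bar p_u^2$ of $PP'/\bar P^2$ has conditional mean $1+x_j\le\ee^{x_j}$.
Hence $\ee^{-\sum_jx_j}PP'/\bar P^2$ has mean at most $1$.
Since $\sum_jx_j=\brak{X_\beta,X_\beta'}$ for the branch followed, \eqref{mart} holds.

For the state $\Phi$,
\[
\|X_\beta\|^2=\sum\frac{\tau^2(a_u-s_u)^2}{\bar p_u}\le2B\tau^2+2h\le4\kappa^2 .
\]
By \eqref{mart} and the Cauchy--Schwarz inequality, its law is within $O(\kappa)$ of $\bar P$.

For the state $\Psi_v$, with law $P_v$, write $X_\beta(v)=L_\beta(v)+Q_\beta(v)$, where
\[
L_\beta(v)_u=\frac{2\sqrt{\tau(1-\tau)}\,\re(\brak{\Phi|u}\brak{u|v})}{\sqrt{\bar p_u}},\qquad
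Q_\beta(v)_u=\frac{\tau(|\brak{u|v}|^2-s_u)}{\sqrt{\bar p_u}} .
\]
The map $L_\beta$ is real-linear and $L_\beta(v)_u^2\le4\tau|\brak{u|v}|^2$.
So its squared operator norm is at most $\Lambda:=4B\tau$.
By \eqref{sphere}, for every real vector $y$,
\begin{equation}\label{mgf}
\E_v\ee^{\brak{L_\beta(v),y}}\le\ee^{\Lambda\|y\|^2/(2r)},\qquad
\E_v\sum_\beta\|Q_\beta(v)\|^2\le4h .
\end{equation}
Let $G$ be the set of $v$ with $\sum_\beta\|Q_\beta(v)\|^2\le\kappa$. It has probability at least $1-4\kappa$.

Take independent $v,v'$, let $\mathbf 1$ indicate that both lie in $G$, and put $\lambda=q/\kappa\ge1$.
Expand $\brak{X_\beta(v),X_\beta(v')}$ into four terms.
The term with two factors $Q_\beta$ is at most $\kappa$ when $\mathbf 1=1$.
Each of the other three is linear in $v$ or in $v'$.
H\"older's inequality and \eqref{mgf} give
\[
\E\big[\mathbf 1\,\ee^{\lambda\brak{X_\beta(v),X_\beta(v')}}\big]
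\le\exp\Big(\lambda\kappa+\frac{3\lambda^2\Lambda(\Lambda+2\kappa)}{2r}\Big).
\]
Let $\widetilde P=\E_v[\mathbf 1_{v\in G}P_v]$.
Using \eqref{mart}, Jensen's inequality and $K^{1/\lambda}\le\ee^\kappa$,
\[
\sum\frac{\widetilde P^2}{\bar P}
\le\Big(\sum_\beta\E\big[\mathbf 1\,\ee^{\lambda\brak{X_\beta(v),X_\beta(v')}}\big]\Big)^{1/\lambda}
\le\exp\Big(2\kappa+\frac{3q\Lambda(\Lambda+2\kappa)}{2\kappa r}\Big).
\]
By \eqref{hyp} and $q\le r$, we have $q\Lambda^2/r\le16\kappa^4$ and $q\Lambda/r\le4\kappa^2$.
The last bound is therefore $1+O(\kappa)$, and
\[
\|\widetilde P-\bar P\|_1^2\le\sum\frac{\widetilde P^2}{\bar P}-2\Pr(G)+1=O(\kappa).
\]
Finally $\|\E_vP_v-\widetilde P\|_1\le4\kappa$. A small enough $c_0$ gives the claim.
\end{proof}

To make $h$ small for every measurement, we need vectors of which few lie near any affine hyperplane.
For $0<t\le1/5$ put
\[
\mu(t)=t\ln(1+1/t)\quad\text{if }\Fb=\Cb,\qquad\qquad \mu(t)=2\sqrt t\quad\text{if }\Fb=\Rb .
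\]
In both cases $\mu(t)\ge t$.

\begin{lem}\label{lem:frame}
There is a constant $C_1$ such that the following holds.
Let $d\ge3$, $0<t\le1/5$, $\rho\ge\ee^2\mu(t)$ and
\[
m\ge\frac{C_1d\ln(d/t)}{\rho\ln(\rho/\mu(t))}.
\]
Then there are unit vectors $z_1,\dots,z_m\in\Fb^d$ such that, for all $\zeta\in\Fb$ and all unit $w\in\Fb^d$,
\begin{equation}\label{frame}
\frac1m\sum_{i=1}^m\frac{t}{d\,|\zeta+\brak{w|z_i}|^2+t}\le3\rho .
\end{equation}
\end{lem}
\begin{proof}
Choose the $z_i$ independently and uniformly, and first fix $\zeta,w$.
Write the summands as $f(y)=t/(|y|^2+t)\in[0,1]$, where $y=\sqrt d(\zeta+\brak{w|z_i})$.
Over $\Cb$, the density of $y$ is at most $1/\pi$.
Thus $\Pr(|y|^2\le x)\le x$ and $\E f\le\int_0^1t/(x+t)\,dx=\mu(t)$.
Over $\Rb$, the density is at most $1/2$, so $\E f\le\pi\sqrt t/2\le\mu(t)$.
By the Chernoff bound, the average exceeds $\rho$ with probability at most
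\[
(\ee\mu(t)/\rho)^{\rho m}\le\exp\big(-\tfrac12\rho m\ln(\rho/\mu(t))\big).
\]

The pairs $(\zeta,w)$ with $|\zeta|\le2$ have a net of size $(d/t)^{O(d)}$ and mesh $\sqrt{t/d}$ in the metric $|\zeta-\zeta'|+\|w-w'\|$.
For large $C_1$, a union bound gives vectors $z_i$ for which the average is at most $\rho$ on the whole net.
If $|y-y'|\le\sqrt t$, then $|y'|^2+t\le3(|y|^2+t)$, so $f(y)\le3f(y')$.
This proves \eqref{frame} for $|\zeta|\le2$.
For $|\zeta|>2$, each summand is at most $t\le\rho$.
\end{proof}

\begin{prop}\label{prop:hard}
Put $\eta=k\eps^2$.
Let $R\ge5+\ln m$, $2\eta\le t\le1/5$ and $d=\lceil qR^2\rceil$. Assume that
\begin{enumerate}
\item[(i)] $KR\mu(t)\le\ee^{-2}$;
\item[(ii)] $m\ge C_1KRd\,\ln(d/t)\big/\ln\frac1{KR\mu(t)}$;
\item[(iii)] $k=1$ or $R\eta\le t^2$.
\end{enumerate}
Then there is a set of at most $m$ pure states in $\Fb^{d+1}$ for which every $(k,K)$-tester uses $\Omega(R\eps^{-2})$ copies, even if the unknown state is promised to lie in $\Fb^{d+1}$.
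\end{prop}
\begin{proof}
Take $z_1,\dots,z_m$ from Lemma~\ref{lem:frame} with $\rho=1/(KR)$.
Put $\sigma=2\eta/t$ and $x_i=\sqrt\sigma z_i$, and note that $9\eta\le\sigma\le1$.
For $x\in\Fb^d$, let $\ph_x$ be the normalization of $(1,x/\sqrt k)$.
The hard set is $\Pc=\{\ph_{x_1},\dots,\ph_{x_m}\}$.
We compare the inputs
\[
\ph_{x_i}\qquad\text{and}\qquad\psi_{i,v}=\ph_{x_i+3\sqrt\eta\,v},
\]
where $i$ is uniform and $v$ is a uniform unit vector orthogonal to $z_i$.
Let $T_i=\{(0,v):v\perp z_i\}$, of dimension $d-1$.

\emph{The second input is far from the whole set.}
We have $\ket{\psi_{i,v}}=\sqrt{1-b}\,\ket{\ph_{x_i}}+\sqrt b\,(0,v)$ with $b=9\eps^2/(1+\sigma/k+9\eps^2)\ge3\eps^2$.
By \eqref{sphere}, except with probability $2m\ee^{-(d-1)/4}\le1/50$, every $\chi\in\Pc$ satisfies
\[
|\brak{\chi|\psi_{i,v}}|\le\sqrt{1-b}\,|\brak{\chi|\ph_{x_i}}|+\sqrt{b/2}\,\|\Pi_{T_i}\ket\chi\|\le\sqrt{1-b/2}.
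\]
In that case $\D(\psi_{i,v},\Pc)\ge\eps$.
So the average acceptance probabilities of a tester on the two inputs differ by at least $1/3-1/50$.
Suppose that the tester uses $B\le cR/\eta$ blocks, where $c$ is a small constant.
We show that the difference is smaller for every seed.

\emph{Reduction of a block to one copy.}
All vectors $x$ above have $\|x\|^2\le2\sigma$.
In $\ph_x^{\otimes k}$, the probability that two or more factors are orthogonal to $e_0=(1,0)$ is at most $\|x\|^4/2\le2\sigma^2$, and is zero if $k=1$.
The remaining component is proportional to $V(1,x)$, where $V$ is the isometry
\[
V(1,0)=e_0^{\otimes k},\qquad
V(0,x)=\frac1{\sqrt k}\sum_{j=1}^ke_0^{\otimes(j-1)}\otimes(0,x)\otimes e_0^{\otimes(k-j)} .
\]
Let $\xi_x$ be the normalization of $(1,x)$.
Replacing every block by $V\xi_x$ changes nothing if $k=1$.
Otherwise, by (iii), it changes each acceptance probability by at most $\sqrt{2B\sigma^2}\le\sqrt{8c}$.
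After this replacement the tester measures single copies of $\xi_x$, with at most $K$ branches.
Refine its POVMs to rank one.
We are in the setting of Lemma~\ref{lem:hide}, with
\[
\Phi=\xi_{x_i},\qquad T=T_i,\qquad \tau=\frac{9\eta}{1+\sigma+9\eta}\le\min\{9\eta,1/2\}.
\]

\emph{Checking the conditions.}
Write a measurement vector as $u=(u_0,w)$.
If $w=0$, it contributes nothing to $h$.
Otherwise put $\zeta=\bar u_0/(\sqrt\sigma\|w\|)$ and $y_i=d\,\big|\zeta+\brak{w|z_i}/\|w\|\big|^2$.
Since $\sigma/(1+\sigma)\ge\eta/t$ and $d\ge10$,
\[
a_u\ge\frac{\eta\|w\|^2}{d}\cdot\frac{y_i}{t},\qquad \tau s_u\le\frac{10\eta\|w\|^2}{d}.
\]
The function $s^2/(a+s)$ increases in $s$ and decreases in $a$, so
\[
\frac{(\tau s_u)^2}{a_u+\tau s_u}\le\frac{100\eta\|w\|^2}{d}\cdot\frac{t}{y_i+t}.
\]
Average over $i$ using \eqref{frame}.
Each POVM has $\sum_u\|w\|^2=d$, and $h$ is a sum over at most $KB$ POVMs.
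So the average of $h$ is at most $300\eta\rho KB\le300c$.
For small $c$, we get $h\le c_0$ for all but a $1/20$ fraction of the indices $i$.
Next, $R\eta\le R\mu(t)\le1$, so $B\tau^2\le81c$.
Finally $B\tau\le9cR$ and $d-1\ge qR^2/2\ge q$.
Thus \eqref{hyp} holds for those indices if $c$ is small.

The two average acceptance probabilities therefore differ by at most $1/10+1/20+2\sqrt{8c}$, which is less than $1/3-1/50$.
Hence $kB>cR\eps^{-2}$.
\end{proof}

\begin{thm}\label{thm:lower}
For all $m\ge2$ and $0<\eps\le1/20$,
\[
N(m,\eps)=\Omega\Big(\eps^{-2}\Big[\ln m+\min\big\{(m/\ell)^{1/3},\ \eps^{-2}/\ell\big\}\Big]\Big).
\]
Moreover, if $m\le\eps^{-6+\gamma}$ with $\gamma>0$, then $N(m,\eps)=\Omega(m^{1/3}\eps^{-2})$, with a constant depending only on $\gamma$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cover}, it suffices to prove $N(m,\eps)=\Omega(R\eps^{-2})$ for the two values of $R$ below, and we may assume $R\ge5+\ln m$.
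Use Proposition~\ref{prop:hard} with $\Fb=\Cb$, $k=K=1$ and $t=2\eps^2$.
Then $\mu:=\mu(t)\le4\eps^2\ell$ and $d\le2R^2$.
For $R\le\eps^{-2}$ we also have $\ln(d/t)\le6\ell$.
So the assumptions follow from
\begin{equation}\label{cond}
R\mu\le\ee^{-2},\qquad m\ge\frac{12C_1R^3\ell}{\ln(1/(R\mu))}.
\end{equation}
Both hold for $R=c\min\{(m/\ell)^{1/3},\eps^{-2}/\ell\}$ with a small constant $c$.
This proves the first bound.

If $m\le\eps^{-6+\gamma}$, take $R=c_\gamma m^{1/3}$.
For small $c_\gamma$ we have $R\mu\le4c_\gamma\eps^{\gamma/3}\ell\le\ee^{-2}\eps^{\gamma/4}$.
The second condition in \eqref{cond} then follows from $48C_1c_\gamma^3\le\gamma$.
\end{proof}

For $m\ge\eps^{-6}$ the minimum in Theorem~\ref{thm:lower} is $\eps^{-2}/\ell$.
Together with Theorem~\ref{thm:upper} this proves \eqref{main}.
The hard sets have dimension $O(m^{2/3})$, so they need only $O(\ln m)$ qubits.

\begin{thm}\label{thm:branches}
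If $k\eps^2m^3\le1$, then for every $K\ge1$,
\[
\Omega\Big(\eps^{-2}\Big[\ln m+\Big(\frac{m}{K\ln(\ee K)}\Big)^{1/3}\Big]\Big)
\le N_{k,K}(m,\eps)\le
O\Big(\eps^{-2}\Big[\ln m+\Big(\frac mK\Big)^{1/3}\Big]\Big).
\]
\end{thm}
\begin{proof}
For the upper bound, round each of the two stages in Theorem~\ref{thm:upper} up to a whole number of blocks.
This adds at most $2k\le2\eps^{-2}$ copies.

For the lower bound take $\Fb=\Cb$, $t=m^{-4/3}$ and $R=c(m/(Kq))^{1/3}$, with a small constant $c$.
By Lemma~\ref{lem:cover} we may assume $R\ge5+\ln m$, and then $m\ge(5/c)^3$ is large.
Thus $2\eta\le t\le1/5$, $\mu(t)\le m^{-7/6}$, $KR\le m$ and $d\le2qR^2\le m$.
Condition (i) of Proposition~\ref{prop:hard} holds because $KR\mu(t)\le m^{-1/6}$.
The ratio of logarithms in (ii) is at most $14$, so the right side of (ii) is at most $28C_1c^3m\le m$.
Condition (iii) holds because $R\eta\le m^{1/3-3}=t^2$.
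\end{proof}

\section{Testing membership of a finite set of unitaries}\label{sec5}

As in \cite{MdW,Xie}, the distance of two unitaries is the trace distance of their Choi states,
\[
\operatorname{dist}(U,V)=\sqrt{1-\big|\tr(U^\dagger V)/\tr I\big|^2}.
\]
A \emph{single-use experiment} prepares a state of the system and an arbitrary ancilla, applies the unknown unitary once, and measures everything.
A non-adaptive tester chooses all its experiments in advance, possibly at random.
The free choice of input states could make unitaries easier to test than their Choi states.
We rule this out in the worst case, using the representation of real unit vectors by anticommuting operators that is familiar from Tsirelson's work \cite{Tsi}.

\begin{thm}\label{thm:unitary}
Fix $\gamma>0$ and let $m\le\eps^{-3+\gamma}$.
Consider deciding, with error at most $1/3$, whether an unknown unitary belongs to a known set of at most $m$ unitaries up to a phase, or is $\eps$-far from it.
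In the worst case over sets and dimensions, this takes $\Theta(m^{1/3}\eps^{-2})$ non-adaptive single-use experiments.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} applied to Choi states.

For the lower bound, let $G_0,\dots,G_d$ be pairwise anticommuting Hermitian Pauli operators on $\lceil(d+1)/2\rceil$ qubits.
For a unit vector $x\in\Rb^{d+1}$, the operator $U_x=\sum_jx_jG_j$ is unitary.
Also $\tr(U_xU_y)/\tr I=\brak{x|y}$, so $\operatorname{dist}(U_x,U_y)=\D(x,y)$.
An experiment with input state $\omega$ and POVM $\{E_o\}$ gives outcome $o$ on $U_x$ with probability $\brak{x|M_o|x}$, where
\[
(M_o)_{jl}=\re\tr\big(\omega\,(G_j\otimes I)E_o(G_l\otimes I)\big).
\]
Each $M_o$ is the real part of a Gram matrix, hence positive semidefinite.
Anticommutation gives $\sum_oM_o=I$.
So every single-use experiment on $U_x$ has the statistics of a POVM on one copy of the real state $x$.
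It remains to prove the lower bound for real states.

Take $\Fb=\Rb$, $k=K=1$, $t=2\eps^2$ and $R=c_\gamma m^{1/3}$.
Now $\mu(t)\le3\eps$, so $R\mu(t)\le\ee^{-2}\eps^{\gamma/3}$ and \eqref{cond} holds for small $c_\gamma$.
If $R\ge5+\ln m$, Proposition~\ref{prop:hard} gives the result.
Otherwise $m$ is bounded in terms of $\gamma$, and the bound $\Omega(\eps^{-2})$ for distinguishing two real states at distance $\eps$ suffices.
\end{proof}

\section{Discussion}\label{sec6}

We have determined the worst-case cost of non-adaptive single-copy certification of a set of pure states, apart from a factor $O(\ell^{1/3})$ near $m=\eps^{-6}$.
That factor enters through the union bound in Lemma~\ref{lem:frame}.
We do not know whether better sets remove it or a better tester gains it.

Theorem~\ref{thm:branches} needs some restriction on $k$, since the tester of \cite{HLM} uses one block of $O(\eps^{-2}\ln m)$ copies.
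The cost for $k$ between $\eps^{-2}m^{-3}$ and this value remains open.
Purity of the unknown state is used in Lemma~\ref{lem:cube}, and we do not claim the cube-root upper bound for mixed inputs.
Finally, Theorem~\ref{thm:unitary} excludes probes entangled across many uses, with which \cite{Xie} reaches $O(\eps^{-1})$ uses in fixed dimension.
It would be interesting to know how the cost for a set of unitaries falls as the number of uses in each experiment grows.

\end{document}
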